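# A Distribution-Free Technique and a Characterization for Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multiple-source adaptation (MSA) problem can be solved from finite samples. Existing solutions estimate either the source densities or the conditional probabilities of domain membership. We show that neither estimate is necessary. For any set of candidate pairs of domain and label probabilities, MSA with the squared or cross-entropy loss is solvable if and only if a combinatorial parameter, the *confounding dimension*, is finite at every scale.

The positive direction rests on a new technique that applies to arbitrary input distributions. Suppose there are $p$ sources and that either the domain probabilities or the label probabilities lie in a class of size $N$. Then $O(\log(Np)/\zeta)$ unlabeled and $O(\log p/\zeta)$ labeled examples per source suffice to match every source predictor on its domain to within $\zeta$. These rates are optimal. When both classes are misspecified, their approximation errors enter only through their product.

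## 1 Introduction

Accurate predictors are often available for several populations, while the labeled data that produced them are not. Suppose that each of $p$ predictors has loss at most $\epsilon$ on its own source domain. Mansour, Mohri and Rostamizadeh (2008) proved that one input-dependent combination of them has loss arbitrarily close to $\epsilon$ on every mixture of the sources. Finding such a combination is the *multiple-source adaptation (MSA) problem*.

Their combination is defined through the source densities, which Hoffman, Mohri and Zhang (2018) replace by estimates. Cortes, Mohri, Suresh and Zhang (2020) observed that it is enough to estimate the probability that an input comes from each source. Both methods also use labeled data to fit a vector of $p$ weights. Both therefore pass through an intermediate estimation problem, and their guarantees deteriorate when that problem is hard. Sources can differ in complicated ways even when the prediction task is simple.

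Must these differences be learned? What prior knowledge makes MSA possible, and how much unlabeled and labeled data does it then take?

**Main contributions.** Our main result, Theorem 9, is a necessary and sufficient condition for MSA. Prior knowledge is represented by an arbitrary set of pairs, each consisting of domain probabilities and label probabilities. The only obstruction is the existence of arbitrarily many inputs at which the two can be varied *together* in all possible patterns. In particular, MSA can be easy when the densities, the domain probabilities and the label probabilities are all impossible to estimate.

Section 3 introduces the technique behind the positive direction. It yields an oracle inequality with coefficient one in front of $\epsilon$ and no condition on the input distribution (Theorem 5). The number of labels required does not depend on the complexity of the model.

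Section 4 develops the consequences. It suffices to model either the domains or the labels, and if both are modeled approximately the errors multiply (Corollary 6). The rates in both sample sizes are optimal (Theorem 7). The general algorithm is not computationally efficient, but we give efficient versions for conditional Maxent and for linear regression (Theorem 8). Finally, we show that the two previous techniques can fail, with any estimator and any weights, on problems that ours solves (Proposition 10).

**Related work.** Besides the papers above, the closest work on MSA is that of Zemer, Mansour and Fine (2026), who give a convex formulation that takes estimated source likelihoods as input, and that of Dann et al. (2025) on model routing. Treating the weights of the sources as one player of a game is standard (Mohri, Sivek and Suresh, 2019; Haghtalab, Jordan and Zhao, 2022). In those two papers, the predictor itself is learned from labels.

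Our dimension is modeled on the mutual fat-shattering dimension, which Hu and Peale (2023) introduced to characterize realizable multiaccuracy. We borrow their idea of encoding the interaction of two classes as a partial concept class. We also use the compression scheme of Alon et al. (2021) and the construction of covers from unlabeled data of Hopkins et al. (2022). Our definition applies to sets of pairs that need not be products, and it constrains only the product of the two margins.

Products of errors are typical of doubly robust methods (Robins, Rotnitzky and Zhao, 1994; Lee and Ma, 2025). Those methods fit the outcome model to labels, which ours does not. For convex classes, it is known that fitting pseudo-labels can preserve accuracy (Hassibi, Sayed and Kailath, 1996; Charikar, Pabbaraju and Shiragur, 2024), and Theorem 8(b) uses the argument of the first of these papers. Our choice of a prediction and an update through a single minimax problem is in the spirit of defensive forecasting (Vovk, Takemura and Shafer, 2005) and exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). One step of our lower bound is the conditioning argument of Raghavendra and Tan (2012).

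## 2 Learning Scenario

The input space $\mathcal X$ is countable, and no bound depends on its size. The label set $\mathcal Y$ is finite, and $p,|\mathcal Y|\ge2$. We write $\Delta$ for the set of distributions on $[p]$, and $\Delta_S$ for those on another finite set $S$. The letter $C$ denotes an absolute constant. The squared Hellinger distance is
$$H^2(P,P')=\sum\big(\sqrt P-\sqrt{P'}\big)^2.$$
It is jointly convex and does not increase under marginalization. It is at most $2$ and at most the relative entropy.

Predictions lie in a convex subset of a Euclidean space, and the loss $\ell(a,y)\ge0$ is convex and continuous in $a$. The source predictors $h_1,\dots,h_p$ satisfy $\ell(h_k(x),y)\le M$ and are otherwise arbitrary. The two main cases are:

- **(R)** $\mathcal Y=\{0,1\}$, $a\in[0,1]$, $\ell(a,y)=(a-y)^2$ and $M=1$. This also covers labels in $[0,1]$, since rounding a label at random without bias preserves all differences of expected losses.
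- **(P)** $a$ is a positive distribution on $\mathcal Y$, and $\ell(a,y)=-\log a(y)$.

An example $(X,K,Y)$ is generated by drawing $X\sim\mu$ and then, independently given $X$, a source index $K\sim Q(\cdot|X)$ and a label $Y\sim f(\cdot|X)$. The source domain $\mathcal D_k$ is the law of $(X,Y)$ given $K=k$. Any $p$ domains with a common conditional label distribution can be written in this form with $K$ uniform, which is the sampling scheme of Cortes et al. (2020). We also allow $K$ to be non-uniform.

The learner receives the predictors, $n$ independent unlabeled examples $(X,K)$, and $m$ further labeled examples $(X,K,Y)$. In upper bounds we assume that $m$ divides $n$. Let $\mathcal L(\mathcal D,g)$ denote the expected loss of $g$ on $\mathcal D$. The *regret* of $g$ is
$$R(g)=\max_{k\in[p]}R_k(g),\qquad R_k(g)=\mathbb E\Big[1_{K=k}\big(\ell(g(X),Y)-\ell(h_k(X),Y)\big)\Big].$$
If $K$ is uniform and $\mathcal L(\mathcal D_k,h_k)\le\epsilon$ for all $k$, then every mixture $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ satisfies
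$$\mathcal L(\mathcal D_\lambda,g)\le\sum_k\lambda_k\mathcal L(\mathcal D_k,h_k)+pR(g)\le\epsilon+pR(g).\tag{1}$$
In the rates below, the factor $p$ converts total sample sizes into sample sizes per source. Inequality (1) extends to targets that are not mixtures through the Rényi divergence bound of Mansour, Mohri and Rostamizadeh (2009).

A *model* $\mathcal M$ is any set of pairs $(Q,f)$. We call MSA *solvable* for $\mathcal M$ if, for all $M$ and $\zeta>0$, some learner with finite $n$ and $m$ achieves $\mathbb E\,R(\widehat g)\le\zeta$ for every $(Q,f)\in\mathcal M$, every $\mu$, and all source predictors with loss bound $M$.

## 3 Distribution-free MSA solution

We recall the earlier combining rule, isolate the property that makes it work, and then build an algorithm on that property alone.

### 3.1 Previous Generative and Discriminative Techniques

Given positive estimates $\widehat Q(k|x)$, the discriminative solution DMSA of Cortes et al. (2020) is
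$$\widehat g_z(x)=\frac{\sum_kz_k\widehat Q(k|x)h_k(x)}{\sum_kz_k\widehat Q(k|x)},\qquad z\in\Delta.\tag{2}$$
The generative solution GMSA has density estimates in place of $\widehat Q(k|x)$. A suitable $z$ exists by Brouwer's theorem and is sought by non-convex optimization.

We call $g$ a *gate* if $g(x)$ lies in the convex hull of $h_1(x),\dots,h_p(x)$ for every $x$. The loss of a gate lies in $[0,M]$. All our algorithms return gates, while the lower bounds of Theorems 7 and 9 apply to arbitrary predictors.

### 3.2 New Technique

Fix $0<\eta\le1/(2M)$. Set $\xi=0$ if $e^{-2\eta\ell(\cdot,y)}$ is concave for every $y$, and $\xi=\eta^2M^2/2$ otherwise. Thus $\xi=0$ in (R) when $\eta\le1/4$, and in (P) when $\eta\le1/2$. Define
$$\psi(a;x,k,y)=e^{\eta(\ell(a,y)-\ell(h_k(x),y))}-1,\qquad \Psi_z(g)=\mathbb E\big[z_K\,\psi(g(X);X,K,Y)\big].$$
Both are convex in the prediction, and $\Psi_z(g)\ge\eta\sum_kz_kR_k(g)$.

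The first lemma shows that a rule of the form (2) works whenever the source index and the label are nearly independent.

**Lemma 1.** *Fix $x\in\mathcal X$ and $z,q\in\Delta$. Let $a=\sum_kz_kq_kh_k(x)/\sum_kz_kq_k$, with $a=h_1(x)$ if the denominator vanishes. For every distribution $P$ on $[p]\times\mathcal Y$ and every $\nu\in\Delta_{\mathcal Y}$,*
$$\mathbb E_P\big[z_K\psi(a;x,K,Y)\big]\le3H^2(P,q\otimes\nu)+\xi.$$

*Proof.* Let $s=\eta(\ell(a,y)-\ell(h_k(x),y))$ and $V=1-z_k+z_ke^s$. Since $|s|\le1/2$, we have $V\le2$. By convexity, $V^2\le1+z_k(e^{2s}-1)$.

For fixed $y$, the average of $e^{2s}$ with weights proportional to $z_kq_k$ is at most $1+2\xi$. When $\xi=0$, this is Jensen's inequality. Otherwise, $2s$ has nonpositive mean and lies in an interval of length $2\eta M$, so Hoeffding's lemma bounds the average by $e^{\xi}\le1+2\xi$. Hence $\mathbb E_{P'}V^2\le1+2\xi$ for $P'=q\otimes\nu$. This is also true if all $z_kq_k$ vanish.

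With $D=\sqrt P-\sqrt{P'}$, we have $P=P'+D^2+2D\sqrt{P'}$. Using $V-1\le1$ and $2uv\le2u^2+v^2/2$,
$$\mathbb E_P[V-1]\le\mathbb E_{P'}[V-1]+3\sum D^2+\tfrac12\mathbb E_{P'}(V-1)^2=3H^2(P,P')+\tfrac12\big(\mathbb E_{P'}V^2-1\big).\qquad\blacksquare$$

Under the true distribution, $K$ and $Y$ are independent given $X$. A learner who averages over several candidates $(Q,f)$ may see them as dependent, but only where the candidates disagree about both $Q$ and $f$. This motivates the following definition.

A *certificate* is a function $c:\mathcal X\times\Delta\times\Delta_{\mathcal Y}\to[0,\infty)$ such that
$$H^2(q,q')\,H^2(\phi,\phi')\le c(x,q,\phi)+c(x,q',\phi')\quad\text{for all }x,q,q',\phi,\phi'.\tag{3}$$
Its *error* is $\operatorname{err}(c)=\mathbb E_{x\sim\mu}\,c\big(x,Q(\cdot|x),f(\cdot|x)\big)$. A certificate can have zero error without determining either $Q$ or $f$.

**Lemma 2.** *For every certificate $c$, every $x$, and every finitely supported random pair $(q,\phi)$,*
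$$H^2\big(\mathbb E[q\otimes\phi],\ \mathbb Eq\otimes\mathbb E\phi\big)\le4\,\mathbb E\,c(x,q,\phi).$$

*Proof.* Let $(q',\phi')$ be an independent copy, and set
$$P=\tfrac12(q\otimes\phi+q'\otimes\phi'),\qquad P'=\tfrac12(q\otimes\phi'+q'\otimes\phi).$$
By joint convexity, the left side is at most $\mathbb E\,H^2(P,P')$. The quantity $T(P,P')=\sum(P-P')^2/(P+P')$, with $0/0=0$, satisfies $H^2\le T\le2H^2$. Since $P\pm P'=\frac12(q\pm q')\otimes(\phi\pm\phi')$,
$$H^2(P,P')\le T(P,P')=\tfrac12T(q,q')\,T(\phi,\phi')\le2H^2(q,q')\,H^2(\phi,\phi').$$
Apply (3) and take expectations. ∎

The learner does not know which certificate has small error, so it keeps weights on a finite family $\mathcal C$. The next lemma is the key step. It provides a prediction, together with an update that uses only the source index, such that any excess loss is paid for by progress toward the good certificates.

**Lemma 3.** *Fix $x\in\mathcal X$, $z\in\Delta$ and a positive $w\in\Delta_{\mathcal C}$. There exist $a\in\operatorname{conv}\{h_k(x)\}_{k\in[p]}$ and $v_1,\dots,v_p\in\Delta_{\mathcal C}$ such that, with $w'_k=(w+v_k)/2$,*
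$$\sum_{k,y}q_k\phi_y\left[\frac{z_k\psi(a;x,k,y)}{24}+\sqrt{\frac{w(c)}{w_k'(c)}}\right]\le1+c(x,q,\phi)+\frac{\xi}{24}\tag{4}$$
*for all $c\in\mathcal C$, $q\in\Delta$ and $\phi\in\Delta_{\mathcal Y}$.*

*Proof.* The variables $(a,v_1,\dots,v_p)$ range over a compact convex set, on which the left side is convex and continuous. By compactness, it suffices to satisfy any finite set of the constraints. By the minimax theorem, it then suffices to satisfy their average under any finitely supported distribution $\rho$ on triples $(c,q,\phi)$.

Draw $(\mathbf c,q,\phi)\sim\rho$ and then $(K,Y)\sim q\otimes\phi$. Write $\rho$ also for the joint law, with subscripts for marginals, and let $\bar c=\mathbb E\,\mathbf c(x,q,\phi)$. Choose $v_k$ to be the law of $\mathbf c$ given $K=k$. Choose $a$ as in Lemma 1, with $\rho_K$ in the role of $q$. Conditional laws on null events are arbitrary. Let $J=H^2(\rho_{\mathbf cK},w\otimes\rho_K)$.

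Put $t=v_k(c)/w(c)$, so that $\rho(c,k)=w(c)\rho_K(k)\,t$. Two uses of the AM–GM inequality give $t\sqrt{2/(1+t)}\le t^{3/4}\le(t+\sqrt t)/2$. Therefore
$$\mathbb E\sqrt{\frac{w(\mathbf c)}{w'_K(\mathbf c)}}\le\sum_{c,k}w(c)\rho_K(k)\,\frac{t+\sqrt t}{2}=1-\frac J4.\tag{5}$$

Next, consider the three distributions
$$\rho(c,k,y),\qquad\rho(c,k)\,\rho(y|c),\qquad w(c)\,\rho_K(k)\,\rho(y|c).$$
By Lemma 2, applied conditionally on $\mathbf c$, the squared distance between the first two is at most $4\bar c$. The squared distance between the last two is $J$. The $(K,Y)$-marginal of the third is a product $\rho_K\otimes\nu$. Thus $H^2(\rho_{KY},\rho_K\otimes\nu)\le8\bar c+2J$, and Lemma 1 gives
$$\mathbb E[z_K\psi(a;x,K,Y)]\le24\bar c+6J+\xi.$$
Dividing by $24$ and adding (5) proves the averaged constraint. ∎

### 3.3 Optimization Algorithm

Our certificate-based algorithm, CMSA, takes a finite family $\mathcal C$ and a positive prior $w_1\in\Delta_{\mathcal C}$. It splits the unlabeled sample into $m$ blocks of equal size, starts with uniform $z^1\in\Delta$, and processes block $b=1,\dots,m$ as follows.

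1. For each example $(X_t,K_t)$ of the block in turn, fix for every $x$ a solution of (4) with $z=z^b$ and $w=w_t$, before looking at the example. Let $g_t(x)$ be the prediction $a$ of this solution. Set $w_{t+1}=w'_{K_t}$, using the solution at $x=X_t$.
2. Let $\bar g_b$ be the average of the gates of the block. Draw one labeled example $(X,K,Y)$, multiply $z^b_K$ by $1+\frac14\psi(\bar g_b(X);X,K,Y)$, and normalize to obtain $z^{b+1}$.

The output is $\widehat g=\frac1n\sum_tg_t$. We write $z(t)$ for the vector $z^b$ in force at round $t$.

We will repeatedly use the following fact. Suppose that $W_t>0$ and $\mathbb E[W_t\mid\text{past}]\le1+a_t$, where $a_t$ is determined by the past. Then Markov's inequality applied to $\prod_tW_te^{-a_t}$ shows that
$$\sum_t\log W_t\le\sum_ta_t+\log\frac1\delta\quad\text{with probability at least }1-\delta.\tag{6}$$

**Proposition 4.** *Let the gates $g_t$ in Step 1 be chosen by any rule that depends only on the past. With probability at least $1-\delta$,*
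$$\eta R(\widehat g)\le\frac1n\sum_{t=1}^n\Psi_{z(t)}(g_t)+\frac{8\log(2p/\delta)}m.$$

*Proof.* Let $K_b$ be the source of the $b$th labeled example, and write $e^{s_b}-1$ for the value of $\psi$ on it. The multiplier is $u_b=1+(e^{s_b}-1)/4$ and the normalizer is $Z_b=1+z^b_{K_b}(u_b-1)$. Since $z_k^{m+1}\le1$,
$$\sum_b1_{K_b=k}\log u_b\le\log p+\sum_b\log Z_b.\tag{7}$$
For $|s|\le1/2$ we have $e^s-1-s\ge s^2/3\ge s(e^s-1)/4$, which gives $1/u_b\le1-s_b/4$. Conditionally on everything preceding the $b$th labeled example,
$$\mathbb E\,Z_b=1+\tfrac14\Psi_{z^b}(\bar g_b),\qquad\mathbb E\,u_b^{-1_{K_b=k}}\le1-\tfrac\eta4R_k(\bar g_b).$$
Apply (6) to the first sequence with failure probability $\delta/2$, and to the second with failure probability $\delta/(2p)$ for each $k$. Together with (7), this gives for every $k$
$$\frac\eta4\sum_bR_k(\bar g_b)\le\frac14\sum_b\Psi_{z^b}(\bar g_b)+2\log\frac{2p}\delta.$$
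The claim follows from the convexity of $R_k$ and $\Psi_z$. ∎

Labels are used only in Step 2. If $K$ is uniform and the target mixture $\lambda$ is known, one can fix $z=\lambda$ and omit that step. Then $\mathcal L(\mathcal D_\lambda,\widehat g)\le\epsilon+\frac{p}{\eta n}\sum_t\Psi_\lambda(g_t)$, and no labels are needed.

## 4 Learning Guarantees

We first prove an oracle inequality for CMSA and give two efficient variants. We then state the characterization and compare our guarantees with the earlier ones.

### 4.1 General Guarantee

**Theorem 5.** *For all $\mu$, $Q$, $f$ and all source predictors, with probability at least $1-\delta$ the output of CMSA satisfies*
$$\eta R(\widehat g)\le24\min_{c\in\mathcal C}\left[\operatorname{err}(c)+\frac1n\log\frac2{\delta\,w_1(c)}\right]+\frac{8\log(4p/\delta)}m+\xi.$$

*Proof.* Fix a minimizing $c$, and let $W_t=\sqrt{w_t(c)/w_{t+1}(c)}$. Take $q=Q(\cdot|x)$ and $\phi=f(\cdot|x)$ in (4), and average over $x\sim\mu$. This gives
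$$\mathbb E[W_t\mid\text{past}]\le1+\operatorname{err}(c)+\frac{\xi-\Psi_{z(t)}(g_t)}{24}.$$
Also $\sum_t\log W_t\ge\frac12\log w_1(c)$, because $w_{n+1}(c)\le1$. By (6), with probability at least $1-\delta/2$,
$$\frac1n\sum_t\Psi_{z(t)}(g_t)\le\xi+24\operatorname{err}(c)+\frac{24}n\log\frac2{\delta\,w_1(c)}.$$
Now apply Proposition 4 with failure probability $\delta/2$. ∎

In (R) and (P) we can take $\xi=0$. For any other convex loss, if the terms other than $\xi$ sum to at most $B\le1/8$, the choice $\eta=\sqrt{2B}/M$ gives $R(\widehat g)\le M\sqrt{2B}$.

Let $\mathcal Q$ and $\mathcal F$ be nonempty finite classes of domain and label probabilities. They need not contain the truth. For $j=1,2$, define their approximation errors by
$$A_j=\min_{Q_0\in\mathcal Q}\big\|H^2(Q,Q_0)\big\|_{L^j(\mu)},\qquad B_j=\min_{f_0\in\mathcal F}\big\|H^2(f,f_0)\big\|_{L^j(\mu)},$$
where the distances are taken between the conditional distributions at each $x$.

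**Corollary 6.** *Suppose $\xi=0$. For a family and prior that depend only on $\mathcal Q$, $\mathcal F$ and $n$, with probability at least $1-\delta$,*
$$\eta R(\widehat g)\le C\min\left\{A_1+\frac{\log|\mathcal Q|}n,\ \ B_1+\frac{\log|\mathcal F|}n,\ \ A_2B_2+\frac{\log(|\mathcal Q||\mathcal F|\log3n)}n\right\}+\frac{C\log(p/\delta)}m.$$

*Proof.* Write $\alpha=H^2(q,Q_0(\cdot|x))$ and $\beta=H^2(\phi,f_0(\cdot|x))$, and define $\alpha',\beta'$ in the same way from $(q',\phi')$. Then $H^2(q,q')\le2\min\{1,\alpha+\alpha'\}$ and $H^2(\phi,\phi')\le2\min\{1,\beta+\beta'\}$. Hence $4\alpha$ and $4\beta$ are certificates. So is $4\tau\alpha^2+4\beta^2/\tau$ for any $\tau>0$, since
$$4(\alpha+\alpha')(\beta+\beta')\le4\tau(\alpha^2+\alpha'^2)+4(\beta^2+\beta'^2)/\tau.$$
Let $Q_0$ range over $\mathcal Q$, $f_0$ over $\mathcal F$, and $\tau$ over the numbers $2^i$ with $|i|\le L=\lceil\log_2n\rceil$. Spread prior mass $1/3$ uniformly over each of the three families.

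The best errors in the first two families are $4A_1$ and $4B_1$. In the third, the best error is $\min_\tau(4\tau A_2^2+4B_2^2/\tau)\le9A_2B_2+16/n$. Indeed, if $B_2/A_2\in[2^{-L},2^L]$, take $\tau$ within a factor $\sqrt2$ of this ratio. Otherwise take the nearer endpoint and use $A_2,B_2\le2$. Theorem 5 and $n\ge m$ complete the proof. ∎

The second entry of the minimum makes no assumption about the source densities. It exploits a class of label probabilities, yet the size of that class is paid for entirely with unlabeled data.

The third entry shows that two rough models can be much better than either alone. Suppose that the functions $\sqrt{Q(k|\cdot)}$ and $\sqrt{f(y|\cdot)}$ lie in Hölder balls of orders $s$ and $t$ on $[0,1]^D\supset\mathcal X$. For fixed $p$ and $|\mathcal Y|$, these classes have uniform covers of radii $r^s$ and $r^t$ and log-size $O(r^{-D})$ (Kolmogorov and Tikhomirov, 1959). Balancing $r^{2(s+t)}$ against $r^{-D}/n$ makes the minimum
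$$O\big(n^{-2(s+t)/(2(s+t)+D)}\big)$$
for every $\mu$. The two orders of smoothness add.

Neither sample-size term can be improved in general.

**Theorem 7.** *In (R), with $K$ uniform, the following hold.*

*(a) If $d\ge1$ and $n+m\ge pd/4$, there are a model of $2^d$ pairs and source predictors with $\epsilon=0$ for which every learner has $\mathbb E\,R(\widehat g)\ge d/(32(n+m))$ on some instance.*

*(b) If $m\ge p\log p$, there is a model with known $\mu$ and $Q$ for which every learner has $\mathbb E\,R(\widehat g)\ge(\log p)/(96m)$ on some instance, whatever the value of $n$.*

The proof is in Appendix A.

### 4.2 Conditional Maxent and Linear Regression

Proposition 4 allows Step 1 to be replaced by simpler rules.

**Theorem 8.** *(a) Let $\widehat Q$ be any fixed positive estimate, and let $g_t=\widehat g_{z(t)}$ be given by (2). With probability at least $1-\delta$,*
$$\eta R(\widehat g)\le3\,\mathbb E_{x\sim\mu}H^2\big(Q(\cdot|x),\widehat Q(\cdot|x)\big)+\frac{8\log(2p/\delta)}m+\xi.$$

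*(b) In (R), suppose that $f(1|x)=\theta^*\cdot\Phi(x)$ with $\|\theta^*\|\le\Lambda$ and $\|\Phi\|\le r$. Let $\eta=1/16$ and $\theta_1=0$. Let $g_t(x)$ be the projection of $\theta_t\cdot\Phi(x)$ onto $[\min_kh_k(x),\max_kh_k(x)]$, and update*
$$\theta_{t+1}=\theta_t+\frac{z(t)_{K_t}}{2r^2}\big(h_{K_t}(X_t)-g_t(X_t)\big)\Phi(X_t).$$
*Then, for arbitrary $\mu$ and $Q$, with probability at least $1-\delta$,*
$$R(\widehat g)\le\frac{2r^2\Lambda^2+25\log(2/\delta)}n+\frac{128\log(4p/\delta)}m.$$

Part (a) follows from Proposition 4 and Lemma 1, with $P=Q(\cdot|x)\otimes f(\cdot|x)$, $q=\widehat Q(\cdot|x)$ and $\nu=f(\cdot|x)$. Its first term is at most three times the excess log-loss of $\widehat Q$ over $Q$. Any bound on that excess loss for conditional Maxent therefore becomes an MSA guarantee.

Part (b) is proved in Appendix B. That algorithm makes one pass over the data and trains no domain classifier. Its guarantee does not depend on the dimension of $\Phi$.

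### 4.3 Characterization

For $\gamma\in(0,1]$, a *$\gamma$-test* consists of an input $x$, a source $k$, a label $y$, and two closed rectangles $I^+\times J^+$ and $I^-\times J^-$ in $[0,1]^2$ such that
$$\operatorname{dist}(I^+,I^-)\cdot\operatorname{dist}(J^+,J^-)\ge\gamma.$$
A pair $(Q,f)$ *answers* $+$ or $-$ if the point $\big(\sqrt{Q(k|x)},\sqrt{f(y|x)}\big)$ lies in the corresponding rectangle. Otherwise it gives no answer. Changing the answer thus requires changing both the domain probability and the label probability.

The *confounding dimension* $d_\gamma(\mathcal M)$ is the supremum of the numbers $d$ for which there are $d$ $\gamma$-tests on which the pairs of $\mathcal M$ give all $2^d$ patterns of answers.

**Theorem 9.** *In each of (R) and (P), MSA is solvable for $\mathcal M$ if and only if $d_\gamma(\mathcal M)<\infty$ for every $\gamma\in(0,1]$. This condition is also sufficient for every other loss of Section 2. More precisely:*

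*(a) Let $d=\max\{1,d_\gamma(\mathcal M)\}$ be finite. There is a learner using $2n$ unlabeled and $m$ labeled examples such that, for all $(Q,f)\in\mathcal M$, all $\mu$ and all source predictors, with probability at least $1-\delta$,*
$$\eta R(\widehat g)\le C\left[p|\mathcal Y|\gamma^2+\frac{d\log^2(np|\mathcal Y|/\gamma)}n+\frac{\log(p/\delta)}m\right]+\xi.$$

*(b) Let $\zeta=\gamma^4/30000$ in (R). Let $\zeta=\gamma^2/30000$ and $M=\log(2|\mathcal Y|/\zeta)$ in (P). If*
$$n+m\le\frac{\zeta\,d_\gamma(\mathcal M)}{32\log^2(p|\mathcal Y|)},$$
*then every learner has $\mathbb E\,R(\widehat g)\ge\zeta/p$ for some $(Q,f)\in\mathcal M$, some $\mu$ and some source predictors. This holds even if all $n+m$ examples are labeled.*

Parts (a) and (b) are proved in Appendices C and D. Necessity follows directly from (b). For sufficiency, recall that gates satisfy $R\le M$ and that $\xi/\eta\le\eta M^2/2$. It is then enough to take $\eta$ and $\delta$ small, next $\gamma$ small, and finally $n$ and $m$ large in (a).

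Up to logarithms, both sample bounds are linear in the dimension. In (P), for fixed $p$ and $|\mathcal Y|$ and $M$ of order $\log(1/\zeta)$, both evaluate the dimension at scale $\sqrt\zeta$, up to a logarithmic factor. Their prefactors, $1/\zeta$ and $\zeta$, differ, so we do not obtain the exact rate for every individual model.

As an example, let $\mathcal X=\mathbb Q\cap[0,1]$ and fix $Q_0$ and $f_0$. Let $\mathcal M$ contain all pairs for which there is a threshold $u$ with $Q=Q_0$ at inputs $x>u$ and $f=f_0$ at inputs $x\le u$. Each of $Q$ and $f$ can be arbitrary on an infinite set, so neither can be estimated uniformly over $\mu$.

Fix one threshold for each pair, and consider a test at $x$. Pairs with $u<x$ share the first coordinate of the tested point, and pairs with $u\ge x$ share the second. Any answer is therefore determined by whether $u<x$. Two tests admit at most three patterns, so $d_\gamma(\mathcal M)\le1$ for all $\gamma$. Taking $\gamma=n^{-1/2}$ in (R) or (P) gives regret $O(\log^2n/n+1/m)$, with the other parameters fixed.

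### 4.4 Comparison of the Guarantees for CMSA, DMSA and GMSA

The finite-sample bound for DMSA in Cortes et al. (2020) is $p\epsilon$ times several factors that are at least one, including worst-case ratios between $Q$ and its Maxent approximation. It does not fall below $p\epsilon$, even with unlimited data and a correct model. Our bounds are additive, and through (1) they tend to $\epsilon$ when either model is correct.

Theorem 8(a) shows that part of this difference can be recovered by averaging rules of the form (2). But there is also a difference between the techniques themselves.

**Proposition 10.** *Consider (R) with $p=2$, an infinite $\mathcal X$, and any deterministic labeling $f$. Fix $n$ and any procedure that computes positive estimates of the densities or of $Q$ from $n$ unlabeled examples alone. There are sources and predictors with $\epsilon=0$ such that, with probability at least $0.9$, the resulting GMSA or DMSA rule has loss at least $1/10$ on the uniform mixture for every $z\in\Delta$.*

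*Proof.* Take $d$ disjoint pairs of inputs. In each pair, independently and at random, assign one point to each source. Each source is uniform on its $d$ points. Let $h_k$ predict the correct label on its own support and the opposite label elsewhere. The loss of a gate at $x$ is then the square of the weight it gives to the wrong source.

Consider the classifier that guesses source 1 when the weight of $h_1$ exceeds $1/2$. The loss is at least $1/4$ wherever this classifier errs. As $z$ varies, these classifiers are nested, so the sample determines at most $2d+1$ of them. At least $d-n$ pairs are unseen. On these pairs, each classifier makes independent numbers of errors, each in $[0,2]$ and with mean one.

For large $d$, Hoeffding's inequality and a union bound show that, with probability at least $0.9$, every one of the classifiers errs on at least $40\%$ of the $2d$ points. Averaging over the assignment gives a fixed instance with the stated property. ∎

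On the same instances, Corollary 6 gives regret $O(\log|\mathcal F|/n+1/m)$ at constant confidence, for any finite class $\mathcal F$ containing $f$.

## 5 Conclusion

MSA requires the learner to resolve only the uncertainty that affects domain membership and labels at the same inputs. The confounding dimension measures this uncertainty and decides whether the problem is solvable. When it is, unlabeled data suffice to resolve that uncertainty, and labels are needed only to balance the $p$ sources. Two questions remain open: the exact rate for each individual model, and efficient algorithms beyond the cases of Theorem 8.

## Appendix A. Proof of Theorem 7

In both constructions, all source mass that is not otherwise specified is placed on a point $x_0$, where the label and all predictors equal $0$.

**(a)** Let $n'=n+m$ and $\tau=pd/(4n')\le1$. Take $d$ disjoint pairs of points. In each pair, independently and at random, label one point $0$ and the other $1$. Source 1 puts mass $\tau/d$ on each of these points labeled $0$, and source 2 puts mass $\tau/d$ on each point labeled $1$. Let $h_2=1$ away from $x_0$, and let all other predictors vanish. Every predictor has zero loss on its own source.

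Each pair has $\mu$-mass $1/(2n')$, so it is missed by the sample with probability at least $1/2$. In that case, the learner's conditional expected loss at each of its points is at least $1/4$. Hence $\mathbb E[R_1(\widehat g)+R_2(\widehat g)]\ge d/(16n')$, which proves (a).

**(b)** Let $\tau=p\log p/(8m)$. For $j\le\lfloor p/2\rfloor$, sources $2j-1$ and $2j$ each put mass $\tau$ on a point $x_j$. The label $y_j$ of this point is fixed by an independent fair coin. Set $h_{2j}(x_j)=1$, and let all other values of the predictors be $0$. The unlabeled sample carries no information about the $y_j$.

For each $j$, one of the two predictors $h_{2j-1},h_{2j}$ has zero loss on its source. Thus $R(g)\ge(\tau/p)(g(x_j)-y_j)^2$ for every $j$.

Since $\mu(x_j)=(\log p)/(4m)\le1/2$, the labeled sample misses $x_j$ with probability at least $e^{-2m\mu(x_j)}=p^{-1/2}$. The number $Z$ of missed points therefore satisfies $\mathbb EZ\ge\lfloor p/2\rfloor/\sqrt p\ge1/2$. The events of being missed are pairwise negatively correlated, so $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$ and
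$$\Pr(Z>0)\ge(\mathbb EZ)^2/\,\mathbb EZ^2\ge1/3.$$
Using the first missed point gives $\mathbb E\,R(\widehat g)\ge\tau/(12p)=(\log p)/(96m)$. ∎

## Appendix B. Proof of Theorem 8(b)

At round $t$, abbreviate $g=g_t(X_t)$, $h=h_{K_t}(X_t)$, $\bar y=f(1|X_t)$, $z=z(t)_{K_t}$ and $u=h-g$. Define
$$L=(g-\bar y)^2-(h-\bar y)^2=-2u(g-\bar y)-u^2,\qquad G_t=z(L+u^2/2).$$
Since $h$ belongs to the interval onto which we project, $u\,(\theta_t\cdot\Phi(X_t)-g)\le0$. Hence
$$\|\theta_{t+1}-\theta^*\|^2-\|\theta_t-\theta^*\|^2\le\frac{z}{2r^2}\Big(2u(g-\bar y)+\frac{u^2}2\Big)=-\frac{G_t}{2r^2}.$$
Summing gives $\sum_tG_t\le2r^2\Lambda^2$.

For either label, the losses of $g$ and $h$ differ by at most $2|u|$, and the conditional mean of their difference is $L$. Using $e^s-1\le s+s^2$ for $|s|\le1$, and $\eta=1/16$, we get
$$\Psi_{z(t)}(g_t)\le\eta\,\mathbb E\big[z(L+u^2/4)\mid\text{past}\big].$$
Also $|G_t|\le\frac52z|u|$, so $G_t^2\le\frac{25}4zu^2$. The same inequality for the exponential yields
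$$\mathbb E\big[e^{-G_t/25}\mid\text{past}\big]\le1-\tfrac1{25}\,\mathbb E\big[G_t-zu^2/4\mid\text{past}\big]\le1-\frac{\Psi_{z(t)}(g_t)}{25\eta}.$$
By (6), with probability at least $1-\delta/2$,
$$\frac1\eta\sum_t\Psi_{z(t)}(g_t)\le2r^2\Lambda^2+25\log\frac2\delta.$$
Proposition 4, with failure probability $\delta/2$, completes the proof. ∎

## Appendix C. Proof of Theorem 9(a)

We use the first $n$ inputs to build a finite family of certificates, and then run CMSA on the remaining data.

**Step 1: certificates from tables of answers.** Cover $[0,1]^2$ by the grid of closed squares of side $1/\lceil1/\gamma\rceil$. A *grid test* is a $\gamma$-test whose rectangles are grid squares. The grid tests at each input are indexed by the same set, of size at most $G=p|\mathcal Y|\lceil1/\gamma\rceil^4$.

A *table* $F$ assigns a sign to every grid test. Say that $(q,\phi)$ *agrees with $F$ at $x$* if every answer it gives to a grid test at $x$ is the sign assigned by $F$. Define $c_F(x,q,\phi)=13p|\mathcal Y|\gamma^2$ in that case, and $c_F(x,q,\phi)=4$ otherwise.

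We claim that $c_F$ is a certificate. The left side of (3) is at most $4$, so we may assume that both pairs agree with $F$ at $x$. Fix $k$ and $y$, and let
$$\alpha=\Big|\sqrt{q_k}-\sqrt{q'_k}\Big|,\qquad\beta=\Big|\sqrt{\phi_y}-\sqrt{\phi'_y}\Big|.$$
Suppose that $\alpha\beta>5\gamma$. Then $\alpha,\beta>5\gamma$. Grid squares containing the two points are separated by at least $\alpha-2\gamma$ and $\beta-2\gamma$ in the two coordinates, and
$$(\alpha-2\gamma)(\beta-2\gamma)\ge\alpha\beta-4\gamma>\gamma.$$
The two pairs would then give opposite answers to a grid test, which is a contradiction. So $\alpha\beta\le5\gamma$. Summing the squares over $k$ and $y$ gives $H^2(q,q')H^2(\phi,\phi')\le25p|\mathcal Y|\gamma^2$, which proves (3).

**Step 2: compression.** The answers of the pairs in $\mathcal M$ form a partial concept class on the grid tests, with VC dimension at most $d$.

We use the one-inclusion theorem (Haussler, Littlestone and Warmuth, 1994; for partial classes, Alon et al., 2021). For such a class, it provides a fixed map from labeled sequences to total functions with the following property. Given $s$ independent examples from a distribution realized by a concept of the class, the expected error of the output is at most $d/(s+1)$.

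We recall how this yields a compression scheme. Take $s=3d$, and consider any set of at most $nG$ tests answered by one pair of $\mathcal M$, labeled with its answers. By the minimax theorem, there is a distribution over sequences of length $3d$ from this set under which each test is predicted correctly with probability at least $2/3$. By Hoeffding's inequality and a union bound, some majority vote of $\lceil18\log(2nG)\rceil$ such predictors is correct on the whole set.

Thus a fixed reconstruction map produces a table that is correct on the set from at most $\kappa=3d\lceil18\log(2nG)\rceil$ of its labeled tests.

**Step 3: enumeration.** We may assume that $n\ge2\kappa$, since otherwise the claim follows from $\eta R\le1/2$ for large enough $C$.

The learner cannot observe the answers of the true pair, so it enumerates them. A *description* is a sequence of at most $\kappa$ triples, each consisting of a position in $[n]$, a grid-test index and a sign. There are at most $N=(2nG+1)^\kappa$ descriptions. Together with $X_1,\dots,X_n$, each determines a table through the reconstruction map. By Step 2, one of these tables agrees with the true pair at all $n$ inputs.

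For a fixed description, the table depends on at most $\kappa$ of the inputs. The probability that it agrees with the true pair at all the other inputs, while disagreeing on a set of $\mu$-mass greater than $\tau$, is at most $e^{-\tau n/2}$. Take $\tau=2\log(2N/\delta)/n$. By a union bound, with probability at least $1-\delta/2$ some enumerated table satisfies
$$\operatorname{err}(c_F)\le13p|\mathcal Y|\gamma^2+4\tau.$$
Condition on the first $n$ inputs, and apply Theorem 5 with the uniform prior on these certificates and failure probability $\delta/2$. Since $\log N\le Cd\log^2(np|\mathcal Y|/\gamma)$ and $n\ge m$, the stated bound follows. ∎

## Appendix D. Proof of Theorem 9(b)

The pairs that realize the patterns of answers may contain structure that is easy to learn. A learner could use that structure to improve on the source predictors and offset its other errors. To prevent this, we give the source predictors access to earlier samples.

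Let $n'=n+m$. Choose a finite number $d\ge1$ of shattered $\gamma$-tests such that $n'\le\zeta d/(32\log^2(p|\mathcal Y|))$. Denote their inputs, sources and labels by $(x_i,k_i,y_i)$. For each $\sigma\in\{\pm\}^d$, fix a pair $(Q_\sigma,f_\sigma)\in\mathcal M$ with answers $\sigma$. Let $\mu$ be the law of $x_i$ for a uniform index $i$.

Draw $\sigma$ uniformly, and independently draw a uniformly random subset $T\subseteq[d]$. Given $\sigma$, draw independent labeled samples $S_1,S_2,\dots$ of size $n'$, and a test example $(X,K,Y)$, from $(\mu,Q_\sigma,f_\sigma)$. Put
$$W_j=(T,\sigma_T,S_1,\dots,S_j).$$

**Step 1: the source predictors.** Let $\mathsf B(Z)$ denote the Bayes risk of predicting $Y$ from $Z$. It is the conditional entropy in (P) and the expected conditional variance in (R). The sequence $\mathsf B(X,W_j)$ is nonincreasing and lies in $[0,\log|\mathcal Y|]$. So there is an integer $0\le j\le(\log|\mathcal Y|)/\zeta$ with
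$$\mathsf B(X,W_j)-\mathsf B(X,W_{j+1})\le\zeta.$$
Let $h_k(x)$ be the Bayes prediction given $X=x$, $K=k$ and $W_j$, defined arbitrarily on null events. In (P), mix it with the uniform distribution, which receives weight $\zeta/2$. This enforces the bound $M$ and adds at most $\zeta$ to the loss.

Given $(\sigma,W_j)$, the instance and the predictors are fixed, and $S_{j+1}$ is a fresh sample from that instance. Run the learner on it. The output depends only on $W_{j+1}$ and on independent randomness, so
$$\mathbb E\sum_kR_k(\widehat g)\ge\mathsf B(X,W_{j+1})-\mathsf B(X,K,W_j)-\zeta\ge\Gamma-2\zeta,$$
where $\Gamma=\mathsf B(X,W_j)-\mathsf B(X,K,W_j)$. Since $pR\ge\sum_kR_k$, it remains to prove that $\Gamma\ge3\zeta$.

For a distribution $\rho$ of $\sigma$, let $G_i(\rho)\ge0$ be the reduction in Bayes risk obtained by observing $K$, when
$$(K,Y)\sim\mathbb E_\rho\big[Q_\sigma(\cdot|x_i)\otimes f_\sigma(\cdot|x_i)\big].$$
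As $X$ is independent of $(\sigma,W_j)$,
$$\Gamma=\frac1d\sum_i\mathbb E\,G_i\big(\operatorname{Law}(\sigma\mid W_j)\big).\tag{8}$$

**Step 2: an uncertain answer creates dependence.** Let $G_0=\gamma^2/529$ in (P), and $G_0=\gamma^4/529$ in (R). Suppose that $\theta=\rho(\sigma_i=+)$ lies in $[1/4,3/4]$, and let $\rho^\pm$ be $\rho$ conditioned on $\sigma_i=\pm$. We claim that
$$\max\{G_i(\rho),\,G_i(\rho^+),\,G_i(\rho^-)\}\ge G_0.\tag{9}$$

Let $U=Q_\sigma(k_i|x_i)$ and $V=f_\sigma(y_i|x_i)$, with means $U_\pm$ and $V_\pm$ under $\rho^\pm$. Set $\bar U=\max\{U_+,U_-\}$, $\bar V=\max\{V_+,V_-\}$ and $b=\sqrt{\bar U\bar V}$. The points $(\sqrt{U_\pm},\sqrt{V_\pm})$ lie in the two rectangles of the $i$th test. Consequently,
$$b\ge\gamma,\qquad\bar V\ge\gamma^2,\qquad|U_+-U_-|\,|V_+-V_-|\ge\gamma b.$$
The law of total covariance gives
$$\operatorname{Cov}_\rho(U,V)-\theta\operatorname{Cov}_{\rho^+}(U,V)-(1-\theta)\operatorname{Cov}_{\rho^-}(U,V)=\theta(1-\theta)(U_+-U_-)(V_+-V_-).$$
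Under one of the three distributions, therefore, $|\operatorname{Cov}(U,V)|\ge\frac3{32}\gamma b\ge\gamma b/11$. Under that distribution,
$$\Pr(K=k_i)=\mathbb EU\le\bar U,\qquad\Pr(Y=y_i)=\mathbb EV\le\bar V,\qquad\Pr(K=k_i,Y=y_i)=\mathbb E[UV].$$

In (R), keeping only the term $K=k_i$ of the variance gives
$$G_i=\operatorname{Var}\big(\mathbb E[Y|K]\big)\ge\frac{\operatorname{Cov}(U,V)^2}{\mathbb EU}\ge\frac{\gamma^2\bar V}{121}\ge G_0.$$

In (P), let $t=\big|\sqrt{\mathbb E[UV]}-\sqrt{\mathbb EU\,\mathbb EV}\big|$. Then $|\operatorname{Cov}(U,V)|\le t(t+2b)$. If $t<\gamma/23$, the right side is less than $\gamma b/11$, because $\gamma\le b$. Hence $t\ge\gamma/23$. Here $G_i$ is the mutual information of $K$ and $Y$, which is at least the squared Hellinger distance between their joint law and the product of its marginals. Thus $G_i\ge t^2\ge G_0$. This proves (9).

**Step 3: most answers remain uncertain.** Let $S=(S_1,\dots,S_j)$, and define
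$$W^i=(T\setminus\{i\},\sigma_{T\setminus\{i\}},S),\qquad\theta_i=\Pr(\sigma_i=+\mid W^i).$$
By Pinsker's inequality,
$$I(\sigma_i;W^i)\ge2\,\mathbb E(\theta_i-\tfrac12)^2\ge\tfrac18\Pr\big(\theta_i\notin[\tfrac14,\tfrac34]\big).$$
The coordinates of $\sigma$ are independent, and the inputs in $S$ are independent of $\sigma$. So for every fixed $A\subseteq[d]$,
$$\sum_{i\notin A}I(\sigma_i;S\mid\sigma_A)\le I(\sigma;S)\le jn'\log(p|\mathcal Y|).$$
Moreover, $I(\sigma_i;W^i)=2^{-(d-1)}\sum_{A\not\ni i}I(\sigma_i;S\mid\sigma_A)$. Summing over $i$ and using the bounds on $j$ and $n'$,
$$\sum_i\Pr\big(\theta_i\notin[\tfrac14,\tfrac34]\big)\le16\,jn'\log(p|\mathcal Y|)\le d/2.\tag{10}$$

Finally, let $\rho$ be the law of $\sigma$ given $W^i$. The event $i\in T$ has probability $1/2$ and is independent of $(\sigma,W^i)$. Conditionally on $W^i$, the law of $\sigma$ given $W_j$ therefore equals $\rho$, $\rho^+$ or $\rho^-$, with probabilities $1/2$, $\theta_i/2$ and $(1-\theta_i)/2$. When $\theta_i\in[1/4,3/4]$, each of these probabilities is at least $1/8$. Combining (8), (9) and (10) yields
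$$\Gamma\ge G_0/16\ge3\zeta.$$
Thus $\mathbb E\,R(\widehat g)\ge\zeta/p$ on average over $(\sigma,W_j)$, and hence for some fixed instance and source predictors. ∎
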